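# Probabilistic Smoothing with Square-Root Dimension Dependence: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic smoothing maximizes a black-box function by amplifying its values, averaging them against a kernel, and running stochastic gradient ascent on the result. Jang et al. (2026) showed that their method, ProMoT, brings the squared gradient norm of this surrogate below $\varepsilon$ in essentially $O(d^2/\varepsilon^2)$ iterations. We prove that the same iteration, with a different step size, needs only $O(\sqrt d/\varepsilon^2)$ function evaluations. With mini-batches it needs $O(1/\varepsilon)$ iterations in every dimension. The result covers all their listed kernels, including the Cauchy kernel, and assumes no smoothness of the objective. For $d\ge\varepsilon^{-2}$ we prove a matching lower bound against all randomized algorithms that approximately retain the initial surrogate value. For small $\varepsilon$, a variance-reduced variant uses $O(d/\varepsilon^{3/2})$ evaluations. We also strengthen localization of the stationary points to uniqueness and almost sure convergence.

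## 1 Introduction

Local search on a multimodal black-box function can stop far from the global maximizer. Xu (2025a) addressed this by applying a power or exponential transform before Gaussian smoothing, which moves the stationary points of the smoothed function toward the global maximizer. Jang et al. (2026) extended the idea to general product kernels and transforms. They also lowered the iteration bound to $O(d^2/\varepsilon^2)$.

These analyses multiply a bound on the curvature of the surrogate by the second moment of the gradient estimator. The second moment can be of order $d$, so this argument cannot give a rate below $d/\varepsilon^2$, however well the curvature is estimated.

We show that the correct order in high dimension is $\sqrt d/\varepsilon^2$. The Hessian of a smoothed bounded function is bounded in *Frobenius* norm independently of $d$, so its average eigenvalue is $O(d^{-1/2})$. The estimator spreads its noise over all coordinates and therefore pays only for this average curvature. The main difficulty is to prove this for a finite step, whose length depends on its direction through the unknown objective.

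**Table 1.** Cost of reaching $\mathbb E\|\nabla G\|^2\le\varepsilon$ for the surrogate $G$.

| Method | Kernel | Iterations | Evaluations |
|---|---|---|---|
| EPGS (Xu, 2025a)$^{a,b}$ | Gaussian | $O(d^4/\varepsilon^2)$ | $O(d^4/\varepsilon^2)$ |
| GS-PowerHP (Xu, 2025b)$^a$ | Gaussian | $O(d^4/\varepsilon^2)$ | $O(d^4/\varepsilon^2)$ |
| ProMoT, ProMoT-loo (Jang et al., 2026)$^a$ | General | $O(d^2/\varepsilon^2)$ | $O(d^2/\varepsilon^2)$ |
| **ProMoT, Corollary 4.6** | General | $O(1/\varepsilon)$ | $O(\sqrt d/\varepsilon^2)$ |
| **Variance reduction, Theorem 4.7** | General | $O(1/\varepsilon)$ | $O(d/\varepsilon^{3/2})$ |
| **Any algorithm, Theorem 4.8**$^c$ | General | – | $\Omega(\min\{\sqrt d/\varepsilon^2,\ d/\varepsilon\})$ |

$^a$ At fixed batch size, in the limit as the step-size exponent tends to $1/2$. $^b$ As reported by Xu (2025b) and Jang et al. (2026); an early preprint version states $d^2$. $^c$ For outputs that approximately retain the initial value, as in (3) below.

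Our contributions are the following.

- We reduce the complexity bound for ProMoT from $d^2/\varepsilon^2$ to $\sqrt d/\varepsilon^2$, with explicit constants and for all batch sizes up to order $\sqrt d/\varepsilon$.
- We prove that this rate is optimal for $d\ge\varepsilon^{-2}$, for every admissible kernel and with no logarithmic gap.
- We give a variance reduction that improves the exponent of $\varepsilon$.
- We prove that, under strong amplification and a nondegeneracy condition on the kernel, the surrogate has exactly one stationary point and the iterates converge to it.

## 2 Related Work

**Amplified smoothing.** The closest works are Xu (2025a,b) and Jang et al. (2026), whose bounds appear in Table 1. Naldi et al. (2026) analyze a self-normalized iteration for the Gaussian exponential surrogate. They give convexification criteria and prove almost sure convergence for bounded trajectories.

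**Dimension dependence in zeroth-order optimization.** For general smooth stochastic objectives, Ghadimi and Lan (2013) obtain $O(d/\varepsilon^2)$ in our convention, and Xia and Yuan (2026) prove a matching lower bound. Kornowski and Shamir (2024) obtain linear dependence on $d$ for Lipschitz objectives.

Better rates are known when the Hessian is *assumed* to have small trace or effective rank (Yue et al., 2023; Malladi et al., 2023). The recent preprint arXiv:2612.06907 works under a trace-norm assumption and controls a Taylor remainder with the Gaussian Poincaré inequality. That step is the nearest relative of our Lemma 4.3.

**Relation to the present work.** We make no curvature assumption on the objective: the spectral structure comes from the smoothing itself. Our search directions need not satisfy a Poincaré inequality, and four moments suffice.

Several tools are borrowed. The variance reduction combines recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018) with Hessian-vector estimates at a random intermediate point (Shen et al., 2019). The lower bound uses a hypercube prior, as in Duchi et al. (2015). It bounds mutual information by a logarithmic Sobolev inequality, as in Aras et al. (2019).

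## 3 Probabilistic Smoothing with Monotone Transforms

Let $f$ be continuous on a compact set $\mathcal S\subset\mathbb R^d$, with global maximizer $x^*$. Given a transform $g(\theta,\cdot)$, a scale $\sigma>0$ and a density $p$ on $\mathbb R$, put

$$h(x)=g(\theta,f(x))\mathbf 1_{\mathcal S}(x),\qquad G(\mu)=G_{\theta,\sigma}(\mu)=\mathbb E\,h(\mu+\sigma Z), \tag{1}$$

where $Z_1,\dots,Z_d$ are independent with density $p$. Write

$$g_*=g(\theta,f(x^*)),\qquad s=-p'/p,\qquad q=p''/p,\qquad W=(s(Z_1),\dots,s(Z_d)).$$

**The algorithm.** ProMoT starts from a fixed $\mu_0$, draws $B$ fresh copies $(Z^k,W^k)$ of $(Z,W)$ at each step, and sets

$$\mu_{t+1}=\mu_t+\frac{\eta_t}{\sigma B}\sum_{k=1}^B h(\mu_t+\sigma Z^k)\,W^k. \tag{2}$$

**The solution criterion.** Since $G$ and $\nabla G$ vanish at infinity, any sufficiently distant point has a small gradient. A meaningful notion of complexity must exclude such points. We call a random point $\hat\mu$ an *$(\varepsilon,\rho)$-solution* if

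$$\mathbb E\|\nabla G(\hat\mu)\|^2\le\varepsilon\qquad\text{and}\qquad \mathbb E\,G(\hat\mu)\ge G(\mu_0)-\rho g_*. \tag{3}$$

For $\rho=1$ the second condition is automatic, and (3) is the criterion of the earlier papers.

### 3.1 A Motivating Example: The Smoothed Ball

The following heuristic explains the rate and is not used in the proofs. Take a Gaussian kernel with $\sigma=1$, and let $h$ be the indicator of the ball of radius $\sqrt d$. Since $\|Z\|^2$ fluctuates on the scale $\sqrt d$, the value $G(\mu)$ remains of constant order until $\|\mu\|^2\approx\sqrt d$.

After $N$ single-sample steps of size $\eta$, noise has produced a squared displacement of about $N\eta^2d$. We can therefore afford $N\eta^2\approx d^{-1/2}$. Gradient ascent needs $N\eta\approx1/\varepsilon$ in general, which suggests $N\approx\sqrt d/\varepsilon^2$.

## 4 Complexity Analysis

The following two assumptions hold throughout.

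**Assumption 4.1 (Smoothing kernel).** The density $p$ is even, positive and $C^2$, and
$$\Lambda:=\max\{\mathbb E\,s(Z_1)^4,\ \mathbb E\,q(Z_1)^2\}^{1/2}<\infty .$$

**Assumption 4.2 (Transformation).** For each $\theta$, the map $g(\theta,\cdot)$ is positive and increasing on $[\min f,\max f]$.

Jang et al. assume that $I=\mathbb E s^2$ and $K=\mathbb E|q|$ are finite. Our moment condition is stronger, since $I,K\le\Lambda$, but all their listed kernels satisfy it (Appendix A).

### 4.1 Invariance of the Global Optimum

**Theorem 4.1.** Suppose that:

- $x^*$ is the unique maximizer of $f$ and is interior to $\mathcal S$;
- $p'<0$ on $(0,\infty)$;
- $g(\theta,a)/g(\theta,b)\to\infty$ as $\theta\to\infty$, for all $a>b$ in $[\min f,\max f]$.

Fix $\sigma,\delta>0$. Then the following hold for all sufficiently large $\theta$.

1. Every stationary point $\mu\in\mathbb R^d$ of $G$ satisfies $\|\mu-x^*\|_\infty<\delta$.
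2. If $p''(0)<0$, then $G$ has exactly one stationary point $\mu^*$, which is its global maximizer. For every $\mu_0$, every $B$, and all deterministic positive steps with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, the iterates (2) converge to $\mu^*$ almost surely.

*Remark.* The proof is in Appendix B.1. Part 1 removes the window $\|\mu\|_\infty<M$ from the localization result of Jang et al., by an argument that Xu (2025a) used for Gaussian kernels. Their theorem assumes only that the ratio increases in $\theta$. Its proof uses divergence, and Appendix A shows that monotonicity alone does not suffice.

### 4.2 Iteration Complexity of ProMoT

From here on, $\theta$ is arbitrary and the extra hypotheses of Theorem 4.1 are not needed. We divide $h$ by $g_*$ and measure length in units of $\sigma/\sqrt\Lambda$, which replaces $Z$ by $\sqrt\Lambda Z$. Thus we may assume

$$\sigma=1,\qquad 0\le h\le g_*=1,\qquad \mathbb E s^2,\ \mathbb E s^4,\ \mathbb E q^2\le1. \tag{4}$$

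A step $\eta$ and an accuracy $\varepsilon$ in these units equal $\eta\sigma^2/(\Lambda g_*)$ and $\varepsilon\Lambda g_*^2/\sigma^2$ in the original units.

The analysis rests on three lemmas, proved in Appendices B.2–B.4.

**Lemma 4.2.** For all $y$, we have $\|\nabla G(y)\|\le\frac12$ and $\|\nabla^2G(y)\|_F^2\le\frac12$. In particular, $\nabla G$ is $1$-Lipschitz.

**Lemma 4.3.** For all $y$ and all $t\ge0$,
$$\Big(\mathbb E\big\|\nabla G(y+tW)-\mathbb E\nabla G(y+tW)\big\|^2\Big)^{1/2}\le t+\tfrac32t^2\sqrt d .$$

Lipschitz continuity alone would give $t\sqrt d$. Lemma 4.3 saves a factor of order $\sqrt d$ when $t\le d^{-1/2}$.

**Lemma 4.4.** Let $w\in[0,1]$ be a random variable with arbitrary dependence on $W$. For all $y$ and all $0\le a\le d^{-1/2}$,
$$\mathbb E\,\big|G(y+awW)-G(y)-aw\langle\nabla G(y),W\rangle\big|\le\tfrac32a^2\sqrt d .$$

Applying Lemma 4.4 to one sample at a time gives the main inequality (Appendix B.5).

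**Theorem 4.5.** For deterministic steps $0\le\eta_t\le\min\{1,B/\sqrt d\}$ and every $T\ge0$, the iterates (2) satisfy
$$\frac12\sum_{t<T}\eta_t\,\mathbb E\|\nabla G(\mu_t)\|^2\le\mathbb E\,G(\mu_T)-G(\mu_0)+\frac{2\sqrt d}{B}\sum_{t<T}\eta_t^2 .$$

**Corollary 4.6.** Let $\varepsilon,\rho\in(0,1]$ and $B\ge1$. Run ProMoT with
$$\eta_t=\eta=\min\Big\{1,\frac{\rho\varepsilon B}{8\sqrt d}\Big\},\qquad T=\Big\lceil\max\Big\{\frac4\varepsilon,\ \frac{32\sqrt d}{\rho\varepsilon^2B}\Big\}\Big\rceil .$$
Then a uniformly chosen iterate among $\mu_0,\dots,\mu_{T-1}$ is an $(\varepsilon,\rho)$-solution. If $B\le8\sqrt d/(\rho\varepsilon)$, the number of evaluations is at most $40\sqrt d/(\rho\varepsilon^2)$.

Appendix B.6 gives the calculation. In the original units, with $\rho=1$, the evaluation bound is
$$\frac{40\,\Lambda^2g_*^4\sqrt d}{\sigma^4\varepsilon^2}.$$
Up to a constant depending on the kernel, this improves the bound of Jang et al. by a factor of at least $d^{3/2}$, with no loss in $\sigma$ or $g_*$. A batch of order $\sqrt d/\varepsilon$ gives $O(1/\varepsilon)$ iterations.

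The proofs do not require the coordinates of $Z$ to be identically distributed. They therefore also cover coordinate-wise scales $\sigma_i$, with $\sigma=\min_i\sigma_i$.

### 4.3 Iteration Complexity with Variance Reduction

Let $\Xi(Z)$ be the matrix with diagonal entries $q(Z_i)$ and off-diagonal entries $W_iW_j$. Set $L=\lceil\varepsilon^{-1/2}\rceil$ and $n=\lceil2d/(\rho\varepsilon)\rceil$. Iterate $\mu_{t+1}=\mu_t+v_t/2$, where $v_t$ is computed from fresh samples as follows.

- If $L$ divides $t$, then $v_t$ is the average of $n$ copies of $h(\mu_t+Z)W$.
- Otherwise, put $\Delta=\mu_t-\mu_{t-1}$. Then $v_t-v_{t-1}$ is the average of $dL$ copies of $h(\mu_{t-1}+U\Delta+Z)\,\Xi(Z)\Delta$, with $U$ uniform on $[0,1]$ and independent of $Z$.

**Theorem 4.7.** Let $\varepsilon,\rho\in(0,1]$ and $T=\lceil8/\varepsilon\rceil$. A uniformly chosen iterate among $\mu_0,\dots,\mu_{T-1}$ is an $(\varepsilon,\rho)$-solution, and the method uses $O(d/(\rho\varepsilon^{3/2}))$ evaluations.

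This is proved in Appendix B.7. It improves on Corollary 4.6 when $\varepsilon\ll1/d$.

### 4.4 A Lower Bound for All Algorithms

For a cube $\mathcal S$, let $\mathcal H(\mathcal S)$ be the set of continuous functions $h:\mathcal S\to(0,1]$ that equal $1$ at exactly one point, extended by zero outside $\mathcal S$. For any fixed $\theta$, each such $h$ has the form (1): take $f=\theta^{-1}\log h$ for the exponential transform, or $f=h^{1/\theta}$ for the power transform.

**Theorem 4.8.** There are an absolute constant $d_0$ and a constant $c=c(p)>0$ with the following property. For all $d\ge d_0$ and $0<\varepsilon\le c$, there is a cube $\mathcal S$ such that any randomized algorithm that makes at most $N$ adaptive exact evaluations, and returns an $(\varepsilon,\frac14)$-solution from $\mu_0=0$ for every $h\in\mathcal H(\mathcal S)$, has
$$N\ge c\,\min\Big\{\frac{\sqrt d}{\varepsilon^2},\ \frac d\varepsilon\Big\}.$$

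The proof occupies Appendix B.8. Together with Corollary 4.6, it shows that the minimax complexity is $\Theta(\sqrt d/\varepsilon^2)$ for small $\varepsilon$ and $d\ge\varepsilon^{-2}$. In this range, no baseline or other modification can improve the worst-case cost of ProMoT by more than a constant factor.

## 5 Conclusion

ProMoT finds an approximate stationary point of its surrogate with $O(\sqrt d/\varepsilon^2)$ evaluations, and this is optimal under (3) when $d\ge\varepsilon^{-2}$. For $d_0\le d<\varepsilon^{-2}$, the complexity lies between the orders $d/\varepsilon$ and $\min\{\sqrt d/\varepsilon^2,d/\varepsilon^{3/2}\}$. We leave this gap open.

Like the bounds they improve, our rates concern stationarity of $G$ at a fixed $\theta$. They do not give a polynomial bound on the time to reach $x^*$, because the accuracy needed for that can be exponentially small in $d$.

## A Verification of Assumptions

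**Kernels.** Note that $q=s^2-s'$. For the logistic, Student-$t_\nu$ and hyperbolic secant kernels, $s(z)$ is respectively
$$\tanh(z/2),\qquad\frac{(\nu+1)z}{\nu+z^2},\qquad\frac\pi2\tanh\frac{\pi z}2 .$$
In each case $s$ and $s'$ are bounded, so $\Lambda<\infty$. The Gaussian has $s=z$, $q=z^2-1$ and $\Lambda=\sqrt3$. The generalized Gaussian is $C^2$ exactly when $\beta\ge2$. Then $s$ and $s'$ grow polynomially, so again $\Lambda<\infty$. All these kernels have $p''(0)<0$, except the generalized Gaussian with $\beta>2$.

**Ratio monotonicity does not imply localization.** The transform $g(\theta,y)=\exp(y\theta/(1+\theta))$ has ratios that increase strictly in $\theta$. Take a Gaussian kernel, $d=\sigma=1$, $\mathcal S=[-1,1]$ and $f(x)=1-\lambda|x-\frac12|$. As $\lambda\downarrow0$, we have $h/g_*\to\mathbf 1_{\mathcal S}$ uniformly in $x$ and $\theta$. Hence
$$G'(\tfrac14)/g_*\to p(\tfrac54)-p(\tfrac34)<0$$
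uniformly in $\theta$. Since $G'(-2)>0$, for small fixed $\lambda$ there is a stationary point below $\frac14$ for every $\theta$, although $x^*=\frac12$.

## B Proofs of Theoretical Results

We use four standard facts. The first three are in Boucheron et al. (2013, Chapters 3–5).

- **Efron–Stein inequality.** If $F$ is a square-integrable vector-valued function of independent variables and $F_i$ does not depend on the $i$th variable, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2$.
- **Logarithmic Sobolev inequality.** Let $u$ be uniform on a discrete cube, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. For $\phi\ge0$,
$$\operatorname{Ent}\phi:=\mathbb E[\phi\log\phi]-\mathbb E\phi\log\mathbb E\phi\le\tfrac12\sum_i\mathbb E\Big(\sqrt{\phi(u)}-\sqrt{\phi(u^{(i)})}\Big)^2 .$$
- **Donsker–Varadhan inequality.** For bounded $\phi$, $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$.
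- **Robbins–Siegmund theorem (1971).** Let $V_t,a_t\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-a_t+b_t$ for summable constants $b_t\ge0$. Then almost surely $V_t$ has a finite limit and $\sum a_t<\infty$.

### B.1 Proof of Theorem 4.1

**Concentration.** Let $\pi_\theta$ be the probability measure with density proportional to $h$. Let $O$ be an open neighborhood of $x^*$ with $\mathcal S\setminus O\neq\emptyset$. Put $b=\max_{\mathcal S\setminus O}f$ and choose $a\in(b,f(x^*))$. The set $\{f>a\}$ has positive volume, so
$$\pi_\theta(\mathcal S\setminus O)\le\frac{|\mathcal S|\,g(\theta,b)}{|\{f>a\}|\,g(\theta,a)}\to0 .$$
Let $P$ be the density of $\sigma Z$. It follows that $G(\mu)/\!\int h=\int P(\mu-x)\,\pi_\theta(dx)$ converges to $P(\mu-x^*)$, together with its first two derivatives, uniformly on compact sets.

**Part 1.** Choose a box $\mathcal B=[-M,M]^d\supset\mathcal S$. Differentiating under the integral gives
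$$\partial_iG(\mu)<0\ \text{ if }\mu_i>M,\qquad \partial_iG(\mu)>0\ \text{ if }\mu_i<-M. \tag{5}$$
So all stationary points lie in $\mathcal B$. The gradient of $P(\cdot-x^*)$ vanishes only at $x^*$. It is therefore bounded away from zero on the compact set $\{\mu\in\mathcal B:\|\mu-x^*\|_\infty\ge\delta\}$. Uniform convergence proves part 1.

**Uniqueness.** If $p''(0)<0$, then $\nabla^2P(0)$ is negative definite. For large $\theta$, the function $G$ is thus strictly concave on a fixed small cube around $x^*$. By part 1 with a smaller $\delta$, this cube contains all stationary points, so there is at most one. Since $G$ is positive and vanishes at infinity, it attains its maximum at a stationary point $\mu^*$.

**Convergence.** Fix such a $\theta$ and pass to the units (4). The gradient estimator has second moment at most $d$, and it is unbiased by (6) below.

The function $V=\operatorname{dist}(\cdot,\mathcal B)^2$ has a $2$-Lipschitz gradient, and (5) gives $\langle\nabla V,\nabla G\rangle\le0$. Together with Lemma 4.2, this yields
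$$\mathbb E[V(\mu_{t+1})\mid\mathcal F_t]\le V(\mu_t)+d\eta_t^2,$$
$$\mathbb E[1-G(\mu_{t+1})\mid\mathcal F_t]\le1-G(\mu_t)-\eta_t\|\nabla G(\mu_t)\|^2+d\eta_t^2 .$$
By the Robbins–Siegmund theorem, almost surely $(\mu_t)$ is bounded, $G(\mu_t)$ converges, and $\liminf\|\nabla G(\mu_t)\|=0$. Some subsequence therefore tends to $\mu^*$, and so $G(\mu_t)\to G(\mu^*)$. Every limit point then maximizes $G$ and must equal $\mu^*$. ∎

### B.2 Proof of Lemma 4.2

Write $q_i=q(Z_i)$ and $H=\nabla^2G$. Since $p,p',p''$ are integrable, $p$ and $p'$ vanish at infinity, and $\mathbb EW_i=\mathbb Eq_i=0$. Since $h$ is bounded with compact support, we may differentiate $G(y)=\int h(x)\prod_ip(x_i-y_i)\,dx$ under the integral. This gives
$$\nabla G(y)=\mathbb E[h(y+Z)W],\qquad H(y)=\mathbb E[h(y+Z)\,\Xi(Z)],$$
$$\partial_iH_{ij}(y)=\mathbb E[h(y+Z)\,q_iW_j]\quad(j\ne i). \tag{6}$$
In each formula we may replace $h$ by $h-\frac12$, which has absolute value at most $\frac12$.

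For a unit vector $v$, we get $\langle v,\nabla G\rangle\le\frac12(\mathbb E\langle v,W\rangle^2)^{1/2}\le\frac12$.

The variables $q_i$ and $W_iW_j$ for $i<j$ are pairwise orthogonal and have second moments at most $1$. For a symmetric matrix $A$, therefore,
$$\langle A,H\rangle\le\frac12\Big(\sum_iA_{ii}^2+4\sum_{i<j}A_{ij}^2\Big)^{1/2}\le\frac{\|A\|_F}{\sqrt2}.$$
Take $A=H$. ∎

### B.3 Proof of Lemma 4.3

The Efron–Stein inequality will involve different columns of $H$ at different points, so the Frobenius bound does not apply directly. We first construct functions $c_1,\dots,c_d$ such that
$$\|H(y)e_i\|\le c_i(y),\qquad\sum_ic_i(y)^2\le1,\qquad|c_i(y+re_i)-c_i(y)|\le|r|, \tag{7}$$
where $e_i$ is the $i$th basis vector. Put
$$o_i(y)^2=\sum_{j\ne i}H_{ij}(y)^2,\qquad\lambda_i(y)^2=\operatorname{Var}\big(\mathbb E[h(y+Z)\mid Z_i]\big),\qquad c_i=(o_i^2+\lambda_i^2)^{1/2}.$$

*First property.* The entry $H_{ii}$ is the covariance of $q_i$ with $\mathbb E[h(y+Z)\mid Z_i]$. Hence $|H_{ii}|\le\lambda_i$.

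*Second property.* The centered conditional expectations are projections of $h(y+Z)$ onto mutually orthogonal spaces. Bessel's inequality gives $\sum_i\lambda_i^2\le\operatorname{Var}h(y+Z)\le\frac14$. Lemma 4.2 gives $\sum_io_i^2\le\frac12$.

*Third property.* For a unit vector $v$ with $v_i=0$, (6) gives
$$\sum_{j\ne i}v_j\,\partial_iH_{ij}\le\tfrac12\big(\mathbb E[q_i^2\langle v,W\rangle^2]\big)^{1/2}\le\tfrac12 .$$
So $o_i$ is $\frac12$-Lipschitz along $e_i$.

Next, let $k(x)\in[0,1]$ be the expectation of $h(y+Z)$ with its $i$th argument replaced by $x$. This function does not depend on $y_i$, and
$$\lambda_i(y)=\min_{b\in[0,1]}\big\|(k-b)\sqrt{p(\cdot-y_i)}\big\|_{L^2(\mathbb R)} .$$
We have $\|\sqrt{p(\cdot-r)}-\sqrt p\|_{L^2}\le|r|\,\|(\sqrt p)'\|_{L^2}\le|r|/2$ and $|k-b|\le1$. So $\lambda_i$ is also $\frac12$-Lipschitz along $e_i$. This proves (7).

Now let $Y=y+tW$ and $Y^i=Y-tW_ie_i$. Integrating $He_i$ from $Y^i$ to $Y$ and using (7),
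$$\|\nabla G(Y)-\nabla G(Y^i)\|\le t|W_i|\,c_i(Y^i)+\tfrac12t^2W_i^2 .$$
The variable $W_i$ is independent of $Y^i$. The Efron–Stein and Minkowski inequalities, with (4), give
$$\big(\mathbb E\|\nabla G(Y)-\mathbb E\nabla G(Y)\|^2\big)^{1/2}\le t\Big(\sum_i\mathbb E\,c_i(Y^i)^2\Big)^{1/2}+\tfrac12t^2\sqrt d .$$
Finally, $c_i(Y^i)\le c_i(Y)+t|W_i|$. By Minkowski's inequality and (7), $(\sum_i\mathbb E\,c_i(Y^i)^2)^{1/2}\le1+t\sqrt d$. ∎

### B.4 Proof of Lemma 4.4

Let $D_t=\nabla G(y+tW)-\nabla G(y)$. The remainder equals $\int_0^{aw}\langle D_t,W\rangle\,dt$. Its absolute value is at most $\int_0^a|\langle D_t,W\rangle|\,dt$, which no longer involves $w$.

The vector $\mathbb ED_t$ is deterministic, and the covariance of $W$ is at most the identity. By Lemma 4.2,
$$\mathbb E|\langle\mathbb ED_t,W\rangle|\le\|\mathbb ED_t\|\le t\,\mathbb E\|W\|\le t\sqrt d .$$
By the Cauchy–Schwarz inequality and Lemma 4.3,
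$$\mathbb E|\langle D_t-\mathbb ED_t,W\rangle|\le\sqrt d\,\big(t+\tfrac32t^2\sqrt d\big).$$
Adding these bounds and integrating over $[0,a]$ gives $a^2\sqrt d+\frac12a^3d\le\frac32a^2\sqrt d$. ∎

### B.5 Proof of Theorem 4.5

Condition on $\mu_t=\mu$. Put $\eta=\eta_t$, $a=\eta/B\le d^{-1/2}$, $m=\nabla G(\mu)$ and $w_k=h(\mu+Z^k)$. By (6), $\mathbb E[w_kW^k]=m$.

We start from the exact gradient step and replace its $B$ equal pieces by samples, one at a time:
$$Y_0=\mu+\eta m,\qquad Y_k=Y_{k-1}-am+aw_kW^k .$$
Then $Y_B=\mu_{t+1}$. Since $\nabla G$ is $1$-Lipschitz and $\eta\le1$,
$$G(Y_0)\ge G(\mu)+\tfrac\eta2\|m\|^2 .$$
The pair $(w_k,W^k)$ is independent of $Y_{k-1}$. Apply Lemma 4.4 at $y=Y_{k-1}-am$, and then Lemma 4.2:
$$\begin{aligned}
\mathbb E[G(Y_k)\mid Y_{k-1}]&\ge G(y)+a\langle\nabla G(y),m\rangle-\tfrac32a^2\sqrt d\\
&\ge G(y+am)-\tfrac12a^2\|m\|^2-\tfrac32a^2\sqrt d\\
&\ge G(Y_{k-1})-2a^2\sqrt d .
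\end{aligned}$$
Summing over $k$ gives
$$\mathbb E[G(\mu_{t+1})\mid\mu_t]\ge G(\mu_t)+\frac{\eta_t}2\|\nabla G(\mu_t)\|^2-\frac{2\sqrt d}B\eta_t^2 .$$
Take expectations and sum over $t$. ∎

### B.6 Proof of Corollary 4.6

The step size is admissible in Theorem 4.5, and $T=\lceil4/(\eta\varepsilon)\rceil$. Since $0\le G\le1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla G(\mu_t)\|^2\le\frac2{\eta T}+\frac{4\eta\sqrt d}B\le\frac\varepsilon2+\frac{\rho\varepsilon}2\le\varepsilon .$$
For $t\le T-1<4/(\eta\varepsilon)$, the same theorem gives
$$G(\mu_0)-\mathbb EG(\mu_t)\le\frac{2\sqrt d\,\eta^2t}{B}\le\frac{8\eta\sqrt d}{B\varepsilon}\le\rho .$$
If $B\le8\sqrt d/(\rho\varepsilon)$, then $BT\le32\sqrt d/(\rho\varepsilon^2)+B\le40\sqrt d/(\rho\varepsilon^2)$. ∎

### B.7 Proof of Theorem 4.7

By (6), each sampled increment has conditional mean
$$\int_0^1H(\mu_{t-1}+r\Delta)\Delta\,dr=\nabla G(\mu_t)-\nabla G(\mu_{t-1}).$$
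Orthogonality gives $\mathbb E(\Xi\Delta)_i^2\le\|\Delta\|^2$ for fixed $\Delta$. So the conditional second moment of a sampled increment is at most $d\|\Delta\|^2=d\|v_{t-1}\|^2/4$.

Let $E_t=\mathbb E\|v_t-\nabla G(\mu_t)\|^2$. If $L$ divides $t$, then $E_t\le d/n$. Otherwise $E_t\le E_{t-1}+\mathbb E\|v_{t-1}\|^2/(4L)$. Each $v_j$ contributes to at most $L$ of these errors, so for every $k$,
$$\sum_{t<k}E_t\le\frac{kd}n+\frac14\sum_{t<k}\mathbb E\|v_t\|^2 .$$
Since $\nabla G$ is $1$-Lipschitz,
$$G(\mu_{t+1})\ge G(\mu_t)+\tfrac14\|\nabla G(\mu_t)\|^2+\tfrac18\|v_t\|^2-\tfrac14\|v_t-\nabla G(\mu_t)\|^2 .$$
Summing, and using $d/n\le\rho\varepsilon/2$, we obtain
$$\mathbb EG(\mu_k)\ge G(\mu_0)+\frac14\sum_{t<k}\mathbb E\|\nabla G(\mu_t)\|^2-\frac{k\rho\varepsilon}8 .$$
Taking $k=T$ bounds the average squared gradient by $4/T+\rho\varepsilon/2\le\varepsilon$. For $k\le T-1<8/\varepsilon$, the loss in value is at most $\rho$. The number of evaluations is at most $\lceil T/L\rceil n+TdL=O(d/(\rho\varepsilon^{3/2}))$. ∎

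### B.8 Proof of Theorem 4.8

The hard objective has a slope of order $\sqrt\varepsilon$ in a hidden direction. A barrier, modeled on the ball of Section 3.1, penalizes long moves. Fine random oscillations make each exact evaluation no more informative than a coin flip. We use trigonometric features so that no moments of $Z$ are needed. The constants are not optimized.

**Step 1: the mean objective.** Fix $\omega\in(0,1]$, depending only on $p$, such that $\kappa:=\mathbb E\cos(\omega Z_1)\ge\frac12$. Assume $d\ge d_0:=10^{13}$ and $\varepsilon\le10^{-12}\omega^2$. Set
$$\alpha=10^4\sqrt\varepsilon/\omega\le10^{-2}.$$
Choose $C^1$ functions $\chi$ and $\psi$ on $\mathbb R$ as follows.

- $0\le\chi\le1$ and $|\chi'|\le1$, with $\chi=1$ on $(-\infty,5]$ and $\chi=0$ on $[7,\infty)$.
- $\frac14\le\psi\le\frac34$ and $0\le\psi'\le1$, with $\psi'=1$ on $[-\frac18,\frac18]$ and $\psi-\frac12$ odd.

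For $u\in\{\pm d^{-1/2}\}^d$, define
$$r(x)=(\sin\omega x_i)_{i\le d},\qquad A(x)=\frac1{\sqrt d}\sum_i(\kappa-\cos\omega x_i),\qquad Y(x)=\langle u,r(x)\rangle,$$
$$\bar h_u(x)=\chi(A(x))\,\psi(\alpha Y(x)),\qquad F_u(\mu)=\mathbb E\,\bar h_u(\mu+Z),\qquad\Phi(\mu)=\mathbb E\,\chi(A(\mu+Z)).$$

Write $X=\mu+Z$. By independence, $A(X)$ has variance at most $1$, and so does $\langle e,r(X)\rangle$ whenever $\|e\|\le1$. Since $p$ is even and $\sin^2\le2(1-\cos)$,
$$\mathbb E\,r(X)=\kappa r(\mu),\qquad\mathbb EA(X)=\frac\kappa{\sqrt d}\sum_i(1-\cos\omega\mu_i)\ge\frac{\|r(\mu)\|^2}{4\sqrt d}. \tag{8}$$
The symmetry $Z\mapsto-Z$ and Chebyshev's inequality give
$$F_u(0)=\tfrac12\Phi(0)\ge\tfrac12\big(1-\tfrac1{25}\big)=0.48. \tag{9}$$

Let $\tilde r(\mu)=r(\mu)\mathbf 1\{\|r(\mu)\|^2\le44\sqrt d\}$. Let $\nu(\mu)=\nabla\Phi(\mu)/\|\nabla\Phi(\mu)\|$, with $\nu(\mu)=0$ if the gradient vanishes. Neither map depends on $u$.

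**Step 2: a solution must correlate with $u$.** Suppose that $F_u(\mu)\ge\frac1{10}$ and
$$\alpha|\langle u,\tilde r(\mu)\rangle|\le\tfrac1{16},\qquad|\langle u,\nu(\mu)\rangle|\le\tfrac18. \tag{10}$$
We claim that $\|\nabla F_u(\mu)\|\ge\alpha\omega/160$.

We have $\mathbb P(A(X)<7)\ge\Phi(\mu)\ge\frac1{10}$, so Chebyshev's inequality forces $\mathbb EA(X)\le11$. By (8), $\|r(\mu)\|^2\le44\sqrt d$. Hence $\tilde r(\mu)=r(\mu)$ and $\alpha|\mathbb EY(X)|\le\frac1{16}$.

Put $\nu=\nu(\mu)$ and $e=u-\langle u,\nu\rangle\nu$. Then $\|e\|\le1$. Below, $A$, $Y$ and their derivatives are evaluated at $X$. Since $\mathbb E[\chi'(A)\,\partial_eA]=\partial_e\Phi(\mu)=0$,
$$\partial_eF_u(\mu)=\alpha\,\mathbb E\big[\chi(A)\psi'(\alpha Y)\,\partial_eY\big]+\mathbb E\big[\chi'(A)\big(\psi(\alpha Y)-\psi(\alpha\mathbb EY)\big)\partial_eA\big]. \tag{11}$$

Wherever $\chi(A)\ne0$, we have
$$\partial_eY=\omega\Big(\kappa-\frac A{\sqrt d}-\langle u,\nu\rangle\sum_iu_i\nu_i\cos\omega X_i\Big)\ge\omega\Big(\frac12-\frac7{\sqrt d}-\frac18\Big)\ge\frac\omega4 .$$
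Also, $\mathbb P(\alpha|Y|>\frac18)\le256\alpha^2\le\frac1{20}$. So the first term of (11) is at least $\frac{\alpha\omega}4(\frac1{10}-\frac1{20})=\frac{\alpha\omega}{80}$.

For the second term, $\partial_eA=\omega d^{-1/2}\langle e,r(X)\rangle$, and $\mathbb E\langle e,r(X)\rangle^2\le\|r(\mu)\|^2+1\le45\sqrt d$. By the Cauchy–Schwarz inequality, this term has absolute value at most $\alpha\omega\sqrt{45}\,d^{-1/4}\le\alpha\omega/160$. The claim follows.

**Step 3: realization by continuous objectives.** Put $\iota=\alpha\omega/8000$. Let $\zeta:\mathbb R^d\to[0,1]$ be $C^1$, supported in $[-1,1]^d$, with $\zeta(0)=1$ and Lipschitz constant $C$. Write $\zeta_R=\zeta(\cdot/R)$ and $F_u^R(\mu)=\mathbb E(\zeta_R\bar h_u)(\mu+Z)$. With $\epsilon_R=\mathbb E\min\{1,C\|Z\|/R\}$, we have everywhere
$$|F_u^R-\zeta_RF_u|\le\epsilon_R,\qquad\|\nabla F_u^R-\zeta_R\nabla F_u\|\le\epsilon_R\sup\|\nabla\bar h_u\|+C/R .$$
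Since $\epsilon_R\to0$, we can fix $R$ so that both bounds are at most $\iota/2$ for all $u$. Let $\mathcal S=[-R,R]^d$, and fix any interior point $x^\circ$.

Partition $\mathcal S$ into $k^d$ congruent cells $Q$ with centers $x_Q$, and let $Q(x)$ be the cell containing $x$. Choose a continuous $\beta_k:\mathcal S\to[0,1]$ that vanishes on all cell boundaries and equals $1$ outside a set of volume at most $1/k$. Given $u$, draw independent bits $b_Q$ with means $\bar h_u(x_Q)$, and set
$$h_b(x)=\max\big\{e^{-k\|x-x^\circ\|},\ (1-\tfrac1k)\,\beta_k(x)\,\zeta_R(x)\,b_{Q(x)}\big\},\qquad x\in\mathcal S .$$
Then $h_b\in\mathcal H(\mathcal S)$, and each value of $h_b$ is determined by a single bit. Let $G_b$ be the smoothing of $h_b$.

As $k\to\infty$, we have $h_b-\zeta_Rb_{Q(\cdot)}\to0$ in $L^1(\mathcal S)$, uniformly in $b$. For continuous $\phi$, the integral $\int_{\mathcal S}\phi\,\zeta_Rb_{Q(\cdot)}$ has mean tending to $\int_{\mathcal S}\phi\,\zeta_R\bar h_u$, and variance at most $\|\phi\|_\infty^2\sum_Q|Q|^2\to0$. Hence
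$$\int_{\mathcal S}\phi\,(h_b-\zeta_R\bar h_u)\to0\quad\text{in probability.}$$

The translates of the product density and of its first partial derivatives form a bounded equicontinuous family on $\mathcal S$, because $p$ and $p'$ are continuous and vanish at infinity. By the Arzelà–Ascoli theorem, this family has a finite net at every scale in the uniform norm. Since $|h_b-\zeta_R\bar h_u|\le1$, the convergence is uniform over the family.

We can therefore fix $k$ so that, for every $u$, with probability at least $1-\iota$,
$$\sup_\mu|G_b-\zeta_RF_u|\le\iota,\qquad\sup_\mu\|\nabla G_b-\zeta_R\nabla F_u\|\le\iota. \tag{12}$$

**Step 4: few evaluations reveal little about $u$.** Draw $u$ uniformly and then draw $b$. Suppose that an algorithm makes
$$N\le10^{-8}\min\{\sqrt d/\alpha^4,\ d/\alpha^2\} \tag{13}$$
evaluations and returns $\hat\mu$. Fix its internal randomness. We may strengthen the oracle so that it returns $b_{Q(x)}$ for $x\in\mathcal S$, and $0$ elsewhere. Let $\tau\in\{0,1\}^N$ be the sequence of answers, and let $P_u$ be its law given $u$.

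Given the past, an answer from a visited cell or from outside $\mathcal S$ is deterministic and does not depend on $u$. An answer from a new cell is Bernoulli with mean $\chi_0\psi_1$, where $\chi_0=\chi(A(x_Q))$ and $\psi_1=\psi(\alpha Y(x_Q))$. Flipping $u_i$ leaves $\chi_0$ unchanged and replaces $\psi_1$ by some $\psi_2$ with $|\psi_1-\psi_2|\le2\alpha/\sqrt d$.

If $\chi_0=0$, the two Bernoulli laws agree. Otherwise, their KL divergence is at most their chi-square divergence, which is
$$\frac{\chi_0^2(\psi_1-\psi_2)^2}{\chi_0\psi_2(1-\chi_0\psi_2)}\le\frac{16}3(\psi_1-\psi_2)^2\le\frac{22\alpha^2}d .$$
By the chain rule, $\mathrm{KL}(P_u\|P_{u^{(i)}})\le22N\alpha^2/d$.

Apply the logarithmic Sobolev inequality to $u\mapsto P_u(\tau)$ for each $\tau$, and use $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. The mutual information then satisfies
$$\mathcal I(u;\tau)=\sum_\tau\operatorname{Ent}_uP_u(\tau)\le\frac12\sum_i\mathbb E_u\mathrm{KL}(P_u\|P_{u^{(i)}})\le11N\alpha^2 .$$

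For a fixed vector $v$ with $\|v\|^2\le V$, the variable $\langle u,v\rangle$ is sub-Gaussian with variance proxy $V/d$. Thus $\mathbb E\exp(d\langle u,v\rangle^2/(4V))\le\sqrt2$. Apply the Donsker–Varadhan inequality to the joint law of $(u,\tau)$ and the product of its marginals. For any function $v(\tau)$ with $\|v(\tau)\|^2\le V$, this gives
$$\mathbb E\langle u,v(\tau)\rangle^2\le\frac{4V}d\,(11N\alpha^2+1).$$
Use this with $v=\tilde r(\hat\mu)$ and $V=44\sqrt d$, and with $v=\nu(\hat\mu)$ and $V=1$. By Markov's inequality and (13), condition (10) fails at $\hat\mu$ with probability at most
$$\Big(\frac{45056\,\alpha^2}{\sqrt d}+\frac{256}d\Big)(11N\alpha^2+1)\le0.01. \tag{14}$$
The same bound holds after averaging over the internal randomness.

**Step 5: conclusion.** Suppose the algorithm returns an $(\varepsilon,\frac14)$-solution for every $h_b$. Averaging the value condition in (3), and using (9) and (12),
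$$\mathbb E[\zeta_R(\hat\mu)F_u(\hat\mu)]\ge0.48-0.25-4\iota\ge0.22 .$$
Both factors lie in $[0,1]$. So with probability at least $0.12$ their product, and hence each factor, is at least $\frac1{10}$.

By (14), this event occurs together with (10) and (12) with probability at least $0.12-0.01-\iota\ge0.1$. In that case Step 2 gives
$$\|\nabla G_b(\hat\mu)\|\ge\frac1{10}\cdot\frac{\alpha\omega}{160}-\iota=\frac{\alpha\omega}{2000}=5\sqrt\varepsilon .$$
Hence $\mathbb E\|\nabla G_b(\hat\mu)\|^2\ge2.5\,\varepsilon$, which contradicts (3). So (13) is false. Substituting the value of $\alpha$ proves the theorem with $c=10^{-24}\omega^4$. ∎
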